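# The Half-Logarithm Law: High-Probability Learning of Stochastic and Adversarial Bandits with General Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Zhou and Li (2022) asked for high-probability best-of-both-worlds guarantees with general feedback graphs. We determine what is possible when one algorithm must meet its bound with probability $1-1/T$ at every horizon $T$. Unless the graph gives full information, polylogarithmic stochastic regret is impossible. The optimal regret is $(C(\nu)+o(1))\,h(T)$, where $C(\nu)$ is the Graves–Lai constant and $h$ is a *half-logarithm*: $h(h(T))=\log T$. More generally, for every observable graph, we characterize which rates can be assigned to the possible optimal arms. Our algorithm attains these rates together with $\tilde O(T^{2/3})$ high-probability regret against adaptive adversaries. When a failure probability $\delta$ is fixed in advance, we show that keeping the $T^{2/3}$ rate at all times costs a stochastic term of exact order $\log^{3/2}(1/\delta)/\Delta^2$ on weakly observable graphs, where $\Delta$ is the minimum gap.

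## 1 Introduction

In online learning with graph feedback, a learner repeatedly selects one of $K$ arms and sees the rewards of its out-neighbors in a directed graph. Bandit feedback and full feedback are special cases. In general, an arm need not reveal its own reward.

For stochastic rewards, the optimal expected regret is $C(\nu)\log T$ with an instance-dependent constant (Graves and Lai, 1997; Wu et al., 2015). For adversarial rewards, the minimax regret on weakly observable graphs is of order $T^{2/3}$ (Alon et al., 2015). Kong et al. (2022) initiated the search for one algorithm that serves both environments on general graphs. Their algorithm does not know $T$, and its stochastic bound is stated with high probability. They attributed the exponent $3/2$ in that bound to the cost of minimax optimality, and they left a high-probability adversarial bound open.

Later best-of-both-worlds (BoBW) work reached the optimal orders in $T$ in expectation. What, then, can a learner that does not know $T$ guarantee in both environments *with probability $1-1/T$*?

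The answer involves an unfamiliar rate. A learner that has spent $f(t)$ on exploration by time $t$ still favors a wrong arm with probability roughly $e^{-f(t)}$. This early mistake counts against every later horizon. A bound at horizon $T$ must cover all mistakes of probability above $1/T$, and these last until time $f^{-1}(\log T)$. The bound is therefore roughly
$$f(T)+f^{-1}(\log T),$$
and the two terms balance when $f\circ f=\log$. The solution $\log^{[1/2]}T$ grows faster than every power of $\log T$ and more slowly than every $\exp(\log^\alpha T)$ with $\alpha>0$.

We prove this law with its exact constant for every observable graph, and we show that adversarial robustness adds nothing to the leading term. We also identify the sense in which the exponent $3/2$ is necessary. Table 1 compares the results.

| | Stochastic | Adversarial |
|---|---|---|
| Kong et al. (2022), as stated | $O(d^2\log^{3/2}(T/\delta)/\Delta^3)$ w.p. $1-\delta$ | $\tilde O(d^{1/3}K^{2/3}T^{2/3})$, expected |
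| Dann et al. (2023) | $O(d\log K\log T/\Delta^2)$, expected | $O((d\log K)^{1/3}T^{2/3})$, expected |
| Luo et al. (2023) | – | $\tilde O(d^{1/3}T^{2/3})$ w.p. $1-\delta$ |
| Theorem 5.1 | $(C(\nu)+o(1))\log^{[1/2]}T$ w.p. $1-1/T$; optimal | $\tilde O(d^{1/3}T^{2/3})$ w.p. $1-1/T$ |
| Theorems 5.4–5.5, given $\delta$ | $O(d(L^{3/2}+L\log T)/\Delta^2)$ w.p. $1-\delta$ | $\tilde O(d^{1/3}T^{2/3})$ w.p. $1-\delta$ |

*Table 1. Here $d$ is the size of a dominating set and $L=\log(K\log(2T)/\delta)$.*

## 2 Related Work

Bubeck and Slivkins (2012) introduced the BoBW problem for bandits. Auer and Chiang (2016) showed that adversarial guarantees with polynomially small failure probability rule out stochastic regret $O(\log^\beta T)$ for $\beta<2$. For general graphs, Ito et al. (2022), Dann et al. (2023), Tsuchiya and Ito (2024), and Lee and Yoo (2026) improved on Kong et al. (2022), all in expectation. Luo et al. (2023) proved high-probability bounds for the adversarial setting alone.

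The closest work concerns regret tails in stochastic bandits. With a known horizon, $O(\log T)$ regret is attainable with probability $1-1/T$ (Audibert et al., 2009). Salomon and Audibert (2011) proved that this is impossible without knowing the horizon. Fan and Glynn (2021) and Panda and Agrawal (2026) studied the heavy tails of asymptotically optimal algorithms. Simchi-Levi et al. (2023) established order-level trade-offs between expected regret and tail decay. Our lower bounds use the same change-of-measure mechanism, which goes back to Lai and Robbins (1985). To our knowledge, the half-logarithm law, its constant and the graph characterization are new, even for two-armed bandits.

Several ingredients of our algorithm are borrowed. Exploration through a dominating set follows Alon et al. (2015) and Kong et al. (2022). Spending an accumulated lead while sampling faster after suspicious observations follows Auer and Chiang (2016). Estimating an optimal allocation and then verifying the estimate follows Lattimore and Szepesvári (2017).

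## 3 Setting

Let $G=(V,E)$ be a directed graph on $K\ge2$ arms. In round $t$, the environment chooses $r_t\in[0,1]^K$ and the learner draws $I_t$. The learner earns $r_t(I_t)$ and sees $r_t(i)$ for $i\in N^{\rm out}(I_t)$. No learner is given the horizon.

We assume that $G$ is observable, meaning that every arm has an in-neighbor. Fix a dominating set $D$ of size $d$, and for each arm $i$ an observer $o(i)\in D\cap N^{\rm in}(i)$. The graph is *weakly observable* if some arm is seen neither by itself nor by some other arm. We say that $b$ **hides** $a$ if $b\ne a$ and $\{a,b\}\not\subseteq N^{\rm out}(b)$. Only under full information does no arm hide another.

**Adversarial setting.** The vector $r_t$ may depend on all earlier rounds, and
$$Reg(T)=\max_i\sum_{t\le T}\big(r_t(i)-r_t(I_t)\big).$$

**Stochastic setting.** The vectors are i.i.d. with law $\nu$ in a known *model* $\mathcal M$. A model is a nonempty weakly closed set of laws on $[0,1]^K$ that is closed under *overwriting*: independently, with some probability, replacing one coordinate by $0$, or by $1$. Examples are all laws, all product laws, and all product Bernoulli laws. Every model contains the last of these.

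An *instance* is a law in $\mathcal M$ whose means $\mu_i$ are distinct and lie in $(0,1)$. Write $i^*$ for its optimal arm, $\Delta_i=\mu_{i^*}-\mu_i$, and $\Delta=\min_{i\ne i^*}\Delta_i$. Let $T_i(t)$ count the pulls of $i$ up to time $t$, and put
$$R(T)=\sum_{t\le T}\Delta_{I_t},\qquad Q_\nu(T)=\min\{x\ge0:\ \mathbb P_\nu(R(T)>x)\le1/T\}.$$

Let $\nu|_j$ be the law of what arm $j$ reveals, and let $\mathrm{KL}_j(\nu,q)=\mathrm{KL}(\nu|_j\,\|\,q|_j)$. For $a=i^*(\nu)$, let $\mathrm{Alt}(\nu)$ consist of the instances $q$ with $i^*(q)\ne a$, $q|_a=\nu|_a$, and all $\mathrm{KL}_j(\nu,q)$ finite. The Graves–Lai constant is
$$C(\nu)=\inf\Big\{\sum_{j\ne a}c_j\Delta_j:\ c\ge0,\ \sum_{j\ne a}c_j\mathrm{KL}_j(\nu,q)\ge1\ \text{ for all }q\in\mathrm{Alt}(\nu)\Big\}.\tag{1}$$
Pinsker's inequality gives $C(\nu)\le2d/\Delta^2$. For Bernoulli bandits, $C(\nu)$ is the Lai–Robbins constant.

**Rates.** A *rate* is a positive, continuous, increasing function $h$ on $[1,\infty)$ that outgrows every power of $\log t$ and is slowly varying, that is, $h(2t)/h(t)\to1$. In particular $h(t)=t^{o(1)}$.

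Fractional iterates of the logarithm come from the classical Abel equation (see Szekeres, 1962). Put $A(t)=t$ on $[0,1]$ and $A(t)=1+A(\log t)$ for $t>1$, and define
$$\log^{[x]}t=A^{-1}(A(t)-x).$$
Then $\log^{[1]}=\log$ and $\log^{[x]}\circ\log^{[y]}=\log^{[x+y]}$. Lemma 6.6 shows that $\log^{[x]}$ is a rate for $0<x<1$.

## 4 Algorithm

The algorithm plays blocks of length $N=2^k$, $k=0,1,\dots$. It takes a parameter $\rho\ge1$ and limits random exploration in block $k$ to probability $\gamma_k=\min\{1,\rho2^{-k/3}\}$. It has two configurations.

- The **free** configuration takes no confidence parameter. It uses $L_k=\log(16K^2)+4k$, $\theta_k=1/(k+10)$, and an evidence schedule $f_a$ for each arm $a$.
- The **tuned** configuration takes $\delta\le1/2$. It uses $L_k=\log(16K^2(k+1)^2/\delta)$ and $\theta_k=\sqrt{8dL_k/(\gamma_k2^k)}$.

In both, $\theta_k/\sqrt2\le\theta_{k+1}\le\theta_k$. For the tuned configuration this holds because $1\le L_{k+1}/L_k\le1.3$, while $\gamma_k2^k$ grows by a factor in $[2^{2/3},2]$.

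**Probes.** A probe pulls a uniformly random arm of $D$. Let $\ell_t=1-r_t$. In a round with probe probability $p$, we use the unbiased estimator
$$\hat\ell_t(i)=\frac dp\,\ell_t(i)\,\mathbf 1\{\text{round $t$ is a probe and }I_t=o(i)\}.$$

**Defensive play.** Probe with probability $\gamma_k$. Otherwise draw from the weights $w_t(i)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(i))$, where $\eta=\sqrt{\gamma_k\log K/(dN)}$. The sum covers only the defensive rounds of the current block.

**Guarding a leader $a$ with tolerance $\theta$.** The guard passes through levels $l=1,2,\dots$, starting from level 1 in each block. Set
$$p_l=\frac{2\cdot4^l\,dL_k}{\theta^2N},\qquad z_l=2^{-l}\theta N.$$
On entering a level with $p_l>\gamma_k$, the guard raises an *alarm* and stops. Otherwise it probes with probability $p_l$ and plays $a$ when it does not probe. It moves to the next level as soon as some $i\ne a$ satisfies
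$$\sum_{t\text{ in this level}}\big(\hat\ell_t(i)-\hat\ell_t(a)-7\theta\big)<-z_l.$$

**Trials.** Trials collect *evidence*, which is initially zero for every arm. They are numbered $n=n_0,n_0+1,\dots$, with $n_0$ from Lemma 6.3, and are run in order in extra rounds between blocks. Trial $n$ rounds its observations down to multiples of $1/m$, where $m=\lceil\log n\rceil$. Write $q|_j^m$ for the rounded version of $q|_j$.

1. Pull each arm $j$ exactly $\lceil\sqrt n\rceil$ times, and let $\hat\nu_j$ be the empirical law. Compute the mean $\hat\mu_i$ from $\hat\nu_{o(i)}$, and let $b$ maximize $\hat\mu$.
2. Call $c\in\{1/m,2/m,\dots,m\}^K$ *safe* if
$$\sum_jc_j\,\mathrm{KL}(\pi_j\,\|\,q|_j^m)\ge1+1/m$$
for all $q\in\mathcal M$ in which $b$ is not optimal and all laws $\pi_j$ with $\|\pi_j-\hat\nu_j\|_1\le2n^{-1/8}$. Choose a safe $c$ minimizing $\sum_jc_j(\hat\mu_b-\hat\mu_j)$. If none exists, end the trial.
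3. Pull each arm $j$ another $\lceil c_jn\rceil$ times. If the empirical law of these new pulls is within $\ell_1$-distance $2n^{-1/8}$ of $\hat\nu_j$ for every $j$, *credit* $b$ with $n$ units of evidence.

**Algorithm 1.** Start with no leader. For $k=0,1,\dots$ and $N=2^k$:

1. *(Free only.)* If there is a leader $a$, set $\theta\leftarrow\theta_k$. Run trials while its evidence is below $f_a(N)$ and the next trial has index at most $N^{1/6}$. If its evidence is still below $f_a(N)$, dismiss it.
2. If there is no leader, play the block defensively. Afterwards, *elect* $a$ as leader and set $\theta\leftarrow\theta_k$ if
$$\sqrt{\frac{8dL_k}{\gamma_kN}}\le\theta_k\le\frac1{10}\quad\text{and}\quad\sum_{t\text{ in the block}}\big(\hat\ell_t(i)-\hat\ell_t(a)\big)\ge10\theta_kN\ \text{ for all }i\ne a.$$
3. Otherwise, guard the leader during the block. On an alarm, dismiss it and finish the block defensively.
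4. *(Free only.)* Suppose the whole block was guarded and the leader has a self-loop. Dismiss it if one of its out-neighbors had a larger total reward over the non-probe rounds.

## 5 Theoretical Guarantees and Discussions

**Theorem 5.1 (Main).** *Fix an observable graph and a model. In (a) and (b), asymptotic notation may depend on the instance.*

*(a) Let $(h_a)_{a\in V}$ be rates. Some learner has $Q_\nu(T)=O(h_{i^*(\nu)}(T))$ on every instance if and only if*
$$h_b(h_a(T))=\Omega(\log T)\qquad\text{whenever $b$ hides $a$}.\tag{2}$$

*(b) Let $h$ be a rate with $h(h(T))=\log T$ for large $T$. Some learner has*
$$Q_\nu(T)\le(C(\nu)+o(1))\,h(T)$$
*on every instance. Conversely, if a learner has $Q_\nu(T)=O(h(T))$ on every instance, then for every instance and every $\varepsilon>0$,*
$$\mathbb P_\nu\big(R(T)\le(C(\nu)-\varepsilon)h(T)\big)\to0.$$

*(c) Algorithm 1 attains the upper bounds in (a) and (b). Against every adaptive adversary it also has expected regret $O((d\log K)^{1/3}T^{2/3})$, and regret $O(d^{1/3}T^{2/3}\sqrt{\log(KT)})$ with probability at least $1-1/T$.*

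Part (a) and Lemma 6.6 describe the attainable fractional iterates.

**Corollary 5.2.** *For $x\in(0,1)^K$, the rates $\log^{[x_a]}$ are jointly attainable if and only if $x_a+x_b\le1$ whenever $b$ hides $a$. In particular, any two arms with exponents above $1/2$ must have self-loops and observe each other. Polylogarithmic $Q_\nu$ on all instances requires full information.*

The upper bounds follow from two theorems on regret tails. Write $f^{-1}(y)=\min\{t\ge1:f(t)\ge y\}$, and let an empty maximum be zero.

**Theorem 5.3.** *Use the free configuration with continuous, increasing, unbounded schedules $f_b(t)=O(t^{1/4})$. For each instance with optimal arm $a$ and each $\varepsilon>0$, there is a constant $B$ with the following property. For all $T\ge2$ and $\delta\le1/2$, with probability at least $1-\delta$,*
$$R(T)\le(C(\nu)+\varepsilon)f_a(T)+10\max_{b\text{ hides }a}f_b^{-1}\Big(\log\frac{16}\delta\Big)+B\log^{30}\frac T\delta.$$

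**Theorem 5.4.** *Let $\delta'\in[1/T,1/2]$ in the free configuration, or $\delta'\in[\delta,1/2]$ in the tuned one. Against any adaptive adversary, with probability at least $1-\delta'$,*
$$Reg(T)=O\Big(T^{2/3}\big(\rho+\sqrt{d\log(K/\delta')/\rho}\big)\Big).$$

The last theorem treats a confidence level fixed in advance. Its implied constants, like those of Theorem 5.4, are universal.

**Theorem 5.5.** *(a) For any law with a unique optimal arm and any $T\ge2$, the tuned configuration satisfies, with probability at least $1-\delta$,*
$$R(T)=O\Big(\frac{(dL/\rho)^{3/2}+dL\log T}{\Delta^2}\Big),\qquad L=\log\frac{K\log(2T)}\delta.$$

*(b) Let $b,i_1,\dots,i_u$ be distinct arms such that the sets $N^{\rm in}(i_v)$ are pairwise disjoint and contain none of these arms. Suppose a learner has $\mathbb P(Reg(t)\le\rho t^{2/3})\ge3/4$ for all $t$ and all reward sequences, where $\rho\ge1$. Let $\Delta\le1/4$ and $L=\log(1/\delta)\ge\max\{3,\,27000\rho^3/u\}$. Then, under some product Bernoulli law with minimum gap $\Delta$, with probability greater than $\delta$,*
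$$R(T)=\Omega\big((uL/\rho)^{3/2}/\Delta^2\big)\qquad\text{for all }T\ge(uL/\rho)^{3/2}/\Delta^3.$$

### 5.1 Discussions

Every weakly observable graph admits $u=1$ in Theorem 5.5(b). The bar graph of Kong et al. (2022), made of $K/2$ disjoint undirected edges, admits $u=K/2-1$ with $d=K$. Their explanation of the exponent $3/2$ is therefore correct for the dependence on $\log(1/\delta)$, while their extra factors $d$ and $1/\Delta$ can be removed from that term. We use none of their lemmas. As printed, their confidence radius diverges once an arm's observers are eliminated, so their test eventually fires on stochastic rewards as well.

Preserving the constant $C(\nu)$ requires two separate checks. Trials accumulate strong evidence over the whole run, but this evidence is valid only for stochastic rewards. The guard is valid against adversaries, but it needs fresh samples in every block. Its escalating levels make false alarms extremely rare while keeping its cost polylogarithmic in $T/\delta$, without knowledge of $\delta$.

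Theorem 5.1(a,b) is asymptotic. We have not optimized the remainder in Theorem 5.3, and we do not claim that the trials are computationally efficient.

## 6 Proofs of the Theorems

We first analyze a single block, using the concentration bound of Lemma 6.5. In the adversarial setting, conditional means are taken given the past and $r_t$. In the stochastic setting, they are taken given the past only. With probe probability $p$ and $M=d/p$, each of $\hat\ell_t(i)$, $\langle w_t,\hat\ell_t\rangle$ and $\hat\ell_t(i)-\hat\ell_t(a)$ is bounded by $M$ in absolute value and has conditional second moment at most $2M$.

**Lemma 6.1.** *Let $\Lambda\ge\log K$. With probability at least $1-(K+3)e^{-\Lambda}$, the regret on every prefix of the defensive rounds of block $k$ is at most $\gamma_kN+11\sqrt{dN\Lambda/\gamma_k}$. This holds for both notions of regret.*

*Proof.* Put $M=d/\gamma_k$ and $\alpha=\sqrt{2M\Lambda/N}$. The claim is trivial if $\alpha>1$. Otherwise apply Lemma 6.5 with $z=\alpha N$ to the upper deviations of $\ell_t(I_t)$ and each $\hat\ell_t(i)$, and to both deviations of $\langle w_t,\hat\ell_t\rangle$. With the stated probability, all these deviations are at most $2\alpha N$. In particular $\sum_t\langle w_t,\hat\ell_t\rangle\le3N$.

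The standard exponential-weights inequality for losses in $[0,M]$ gives
$$\sum_t\big(\langle w_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le\frac{\log K}\eta+\frac{\eta M}2\sum_t\langle w_t,\hat\ell_t\rangle\le\frac52\sqrt{MN\log K}.$$
The conditional mean of $\ell_t(I_t)$ is at most $\langle w_t,\ell_t\rangle+\gamma_k$. The regret is therefore at most $\gamma_kN+6\alpha N+\frac52\sqrt{MN\Lambda}$, which proves the claim. For stochastic regret, replace the true losses $\ell_t$ by $1-\mu$. ∎

**Lemma 6.2.** *Consider a guard for $a$ in block $k$.*

*(a) Against any adversary, with probability at least $1-Ke^{-L_k}$, the first $s$ guarded rounds satisfy, for all $s$ and all $i\ne a$,*
$$\sum_t\big(r_t(a)-r_t(i)\big)\ge6\theta s-3\theta N.$$

*(b) If rewards are stochastic, $a=i^*$ and $\Delta\ge8\theta$, the guard moves past level $l$ with probability at most $Ke^{-2^lL_k}$.*

*Proof.* At level $l$, apply Lemma 6.5 to $\hat\ell_t(i)-\hat\ell_t(a)$ with $\alpha=\theta$ and $z=z_l$. Each one-sided bound fails with probability at most $\exp(-\theta z_lp_l/(2d))=e^{-2^lL_k}$. In (b), leaving the level after $s$ rounds requires a downward deviation of at least $\theta s+z_l$. This proves (b).

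For (a), all the upper bounds hold with probability at least $1-K\sum_le^{-2^lL_k}\ge1-Ke^{-L_k}$. While level $l$ has not ended, its first $s$ rounds then have true sum at least $6\theta s-2z_l$. The round that ends the level adds a shortfall of at most $1+6\theta\le2$, and $p_l\le1$ implies $z_l\ge2$. The total shortfall is at most $\sum_l3z_l\le3\theta N$. ∎

### 6.1 Regret Analysis in the Stochastic Setting

Give each trial its own independent samples, so that its outcome is defined whether or not it is run.

**Lemma 6.3.** *There is $n_0$, depending only on $K$, such that each trial $n\ge n_0$ lasts at most $n^2$ rounds and credits a suboptimal arm with probability at most $e^{-n}/n^2$.*

*Moreover, fix an instance $\nu$ and $\varepsilon>0$. Call trial $n$ good if it credits $i^*$ and has regret at most $(C(\nu)+\varepsilon/2)n$. For large $n$, trial $n$ is good with probability at least $1-e^{-n^{1/5}}$.*

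*Proof.* The length is at most $K(\lceil\sqrt n\rceil+mn)\le n^2$ for large $n$.

Condition on the first step and suppose that $b$ is suboptimal. By the method of types, the new empirical laws equal a given tuple $(\pi_j)$ with probability at most $\exp(-n\sum_jc_j\mathrm{KL}(\pi_j\,\|\,\nu|_j^m))$. For an accepted tuple, safety bounds this by $e^{-n-n/m}$. There are at most $(mn+1)^{K(m+1)^K}=e^{o(n/m)}$ tuples, which proves the error bound.

For the last claim, write $a=i^*(\nu)$. Let $\mathcal E$ be the event that every empirical law in the trial is within $n^{-1/8}$ of its true rounded law. Each uses at least $\sqrt n$ samples. Hoeffding's inequality and a union bound over subsets of the alphabet give, for large $n$,
$$\mathbb P(\mathcal E^c)\le2K\,2^{(m+1)^K}e^{-n^{1/4}/2}\le e^{-n^{1/5}}.$$
On $\mathcal E$ we have $|\hat\mu_i-\mu_i|\le n^{-1/8}+1/m$, so $b=a$ for large $n$.

Fix $\xi>0$ and a feasible point $c^0$ of (1) with cost at most $C(\nu)+\xi$. Put $c_a=m$. For $j\ne a$, let $c_j$ be $(1+\xi)c_j^0+\xi$ rounded up to a multiple of $1/m$. We claim that $c$ is safe on $\mathcal E$ for all large $n$.

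If not, there are violating pairs $(\pi^{(n)},q^{(n)})$ for infinitely many $n$. The model is weakly compact, so along a subsequence $q^{(n)}\to q\in\mathcal M$. The rounded marginals of $q^{(n)}$ converge to those of $q$, and $\pi_j^{(n)}\to\nu|_j$. Relative entropy is jointly lower semicontinuous under weak convergence. Since $m\to\infty$, we obtain
$$q|_a=\nu|_a,\qquad\sum_{j\ne a}\big((1+\xi)c_j^0+\xi\big)\mathrm{KL}_j(\nu,q)\le1.\tag{3}$$
Also $\mu_i(q)\ge\mu_a(q)$ for some $i\ne a$.

The means in $N^{\rm out}(a)$ agree with those of $\nu$, so at least one of $a,i$ lies outside this set. Overwriting with small probabilities moves the outside means to any nearby values in $(0,1)$. We can therefore make all means distinct and interior, with that of $i$ above that of $a$. For any $\zeta>0$, this gives $q'\in\mathrm{Alt}(\nu)$ with $q'\ge(1-\zeta)q$, and hence
$$\mathrm{KL}_j(\nu,q')\le\mathrm{KL}_j(\nu,q)-\log(1-\zeta).$$
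Feasibility of $c^0$ and $\zeta\to0$ give $\sum_{j\ne a}c_j^0\mathrm{KL}_j(\nu,q)\ge1$. This contradicts (3) and proves the claim.

Thus on $\mathcal E$ the trial finds a safe allocation and credits $a$. The estimated gaps are $(1+o(1))\Delta_j$, so the chosen allocation has true cost at most $(1+\xi)(C(\nu)+\xi)+K\xi+o(1)$. The first step and the rounding of pull counts cost $o(n)$. Taking $\xi$ small completes the proof. ∎

**Proof of Theorem 5.3.** Put $\Lambda=\log(T/\delta)$. Constants in this proof may depend on everything except $T$ and $\delta$. We define three events.

*Little wrong evidence.* Let $W$ be the total evidence that all trials give to suboptimal arms. By independence and Lemma 6.3, $\mathbb Ee^W\le\prod_n(1+n^{-2})\le4$. So $W<\log(16/\delta)$ with probability at least $1-\delta/4$.

*Good trials.* For a suitable $n_1=O(\Lambda^5)$, all trials $n\ge n_1$ are good with probability at least $1-\delta/4$.

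*Good blocks.* Let $N_1$ be a sufficiently large multiple of $\Lambda^{30}$, and consider a block with $N_1\le N\le T$. Then $N^{1/6}\ge4n_1$, $\theta_k\le\Delta/12$, $\gamma_k\le1/2$, and the first election condition holds. With probability at least $1-\delta/(2T)$, the following statements hold for this block.

1. *If it is played under Step 2, it elects $a$.* By Lemma 6.5, this fails with probability at most $K\exp(-\theta_k^2\gamma_kN/(2d))\le Ke^{-\sqrt N}$.

2. *A guard for $a$ raises no alarm and makes $O(\Lambda^4)$ probes.* Put $\Lambda'=\log(16KT/\delta)$, and let $l$ be the least level with $2^lL_k\ge\Lambda'$. By Lemma 6.2(b), the guard passes this level with probability at most $\delta/(16T)$. We have $4^lL_k=O(\Lambda^2)$ and $\theta_k^{-2}=O(\Lambda^2)$. Hence $Np_l=O(\Lambda^4)$, and so $p_l\le\gamma_k$. By Lemma 6.5, the probes up to this level exceed $2Np_l+\Lambda'$ with probability at most $e^{-\Lambda'}$.

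3. *Step 4 keeps $a$, and it dismisses any other leader that does not hide $a$.* For $i\ne a$, the variable $(r_t(a)-r_t(i))\mathbf 1\{\text{no probe}\}$ has conditional mean at least $\Delta/2$. By Lemma 6.5, its sum over the block is nonpositive with probability at most $e^{-N\Delta^2/32}$.

There are at most $T$ such blocks, so the three events hold together with probability at least $1-\delta$. Assume that they do.

Let $\tau$ be the maximum in the theorem, and let $N_0$ be the least power of two that is at least $\max\{\tau,N_1\}$. Suppose a wrong leader is present at the block of length $N_0$. If it hides $a$, its evidence is at most $W$, which is below its threshold, so Step 1 dismisses it. Otherwise it is dismissed by the end of that block. From that block on, only $a$ can be elected.

From that block on, $a$ is also never dismissed. For Step 1, the trials $n_1,\dots,\lfloor N^{1/6}\rfloor$ can supply evidence at least $N^{1/3}/4\ge f_a(N)$. Steps 3 and 4 are covered by the good-block event.

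Hence $a$ leads in all blocks after the one of length $2N_0$, up to time $T$. The earlier rounds, including trials, number at most
$$4N_0+\sqrt{2N_0}\le10\tau+10N_1.$$
Later probes cost $O(\Lambda^5)$, and trials with index below $n_1$ cost at most $n_1^3$.

Every other later trial credits $a$ and starts only while the evidence of $a$ is below $f_a(T)$. If $n^*$ is the last one, then $\sum_{n=n_1}^{n^*-1}n<f_a(T)$, so $n^*\le n_1+1+\sqrt{2f_a(T)}$. These trials cost at most
$$(C(\nu)+\varepsilon/2)(f_a(T)+n^*)\le(C(\nu)+\varepsilon)f_a(T)+O(n_1).$$
Adding the contributions proves the theorem. ∎

**Upper bounds in Theorem 5.1(a,b).** Apply Theorem 5.3 with $\delta=1/T$. Its polylogarithmic term is negligible compared with any rate.

For (a), take $f_b=\beta h_b$ with $\beta$ large. By (2), $f_b(h_a(T))\ge\log(16T)$ for large $T$ whenever $b$ hides $a$. The middle term is then at most $10h_a(T)$.

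For (b), slow variation and a diagonal argument give a continuous increasing function $\omega\ge1$ with $\omega(t)\to\infty$ and $h(t\omega(t))/h(t)\to1$. Give every arm the schedule $f(t)=h(t\omega(t))+\log16$, so that $f(t)/h(t)\to1$. For each $\alpha>0$ and large $T$,
$$f(\alpha h(T))\ge h(h(T))+\log16=\log(16T).$$
The middle term is therefore $o(h(T))$. ∎

**Proof of Theorem 5.5(a).** Consider the following events for each block:

- The bound of Lemma 6.1 holds with $\Lambda=L_k$.
- If $\theta_k\le1/10$, all election sums are within $2\theta_kN$ of their means.
- A guard for $i^*$ with $8\theta\le\Delta$ stays at level 1.

By Lemmas 6.1, 6.2 and 6.5, they all hold except with probability $\sum_k3K^2e^{-L_k}\le\delta/2$.

On these events, any elected arm is $i^*$, and its tolerance satisfies $8\theta\le\Delta$. The election occurs no later than the first block $k^*$ with $\theta_{k^*}\le\Delta/12$. Since $\theta_0>1$, we have $\theta\ge\theta_{k^*}\ge\Delta/17$.

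In later blocks, $\theta\ge\theta_k$ gives $p_1\le\gamma_k$, so there is no alarm. The probe probabilities in these blocks sum to $O(dL\log T/\Delta^2)$ up to time $T$. By Lemma 6.5, the number of probes has the same order except with probability $\delta/2$.

Each earlier block that starts by time $T$ has $\theta_k\ge\Delta/17$, so $\gamma_kN=O(dL/\Delta^2)$. If $\gamma_k=1$, this bounds its regret. Otherwise $\gamma_kN=\rho N^{2/3}$, and the second term of Lemma 6.1 is
$$O\big(N^{2/3}\sqrt{dL/\rho}\big)=O\big((dL/\rho)^{3/2}/\Delta^2\big).$$
Both terms grow geometrically in $k$, so their sums obey the same bounds. ∎

### 6.2 Regret Analysis in the Adversarial Setting

**Proof of Theorem 5.4.** A *reign* consists of a block that elects an arm $a$ and the guarded rounds that follow until its dismissal. The *lead* is $\min_{i\ne a}\sum_t(r_t(a)-r_t(i))$, summed over the reign so far.

Say that block $k$ *fails* if it elects an arm whose lead is below $8\theta_k2^k$, or if the conclusion of Lemma 6.2(a) is false in it. The first case requires an estimation error above $2\theta_k2^k$. By Lemmas 6.2 and 6.5, block $k$ fails with probability at most $K^2e^{-L_k}$.

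If no block fails, each guarded block of length $N$ starts with lead at least $3\theta N$. This holds after the election. Lemma 6.2(a) then keeps the lead nonnegative and raises it to at least $3\theta(2N)$ by the end of the block. The tolerance never increases during a reign, so the claim follows by induction.

The leader is thus a best arm over its reign at every guarded round. The regret of the reign is at most the regret of its electing block plus the number of guard probes. This step needs no observation of the learner's own reward.

In the tuned configuration, no block fails with probability at least $1-\delta/2$.

In the free configuration, let $k_1$ be the least index with $2^{k_1}\ge\sqrt T$. No block $k\ge k_1$ fails except with probability $\sum_{k\ge k_1}e^{-4k}/16\le1/(2T)$. Reigns that end before block $k_1$ cost at most $2\sqrt T$ in total. At most one reign crosses into that block. Its lead falls short of the required value by at most $1.3\cdot2^{k_1}\le3\sqrt T$, and this shortfall does not grow.

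Trials take at most $\sqrt T$ rounds, and regret is subadditive over a partition of the rounds. In both configurations, with probability at least $1-\delta'/2$,
$$Reg(T)\le6\sqrt T+\sum_{k\le\bar k}(X_k+P_k),\qquad\bar k=\lfloor\log_2T\rfloor.\tag{4}$$
Here $X_k\ge0$ is the largest regret on a prefix of the defensive rounds of block $k$, and $P_k$ counts its guard probes.

Put $\Lambda_k=\log(4(K+4)/\delta')+\bar k-k$. Lemma 6.5 with $M=1$ gives $P_k\le\gamma_kN+2\sqrt{2N\Lambda_k}$ except with probability $e^{-\Lambda_k}$. Combine this with Lemma 6.1, using the trivial bound $N$ when $\gamma_k=1$. With probability at least $1-\delta'/2$,
$$X_k+P_k=O\Big(2^{2k/3}\big(\rho+\sqrt{d\Lambda_k/\rho}\big)\Big)\qquad\text{for all }k\le\bar k.$$
Summing in (4) proves the theorem. ∎

**Proof of Theorem 5.1(c).** Take $\rho=(d\log(2K))^{1/3}$ in Theorem 5.4. The choice $\delta'=1/T$ gives the high-probability bound. Integrating over $\delta'$ gives the expectation, since the remaining event of probability $1/T$ contributes at most one. ∎

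### 6.3 Lower Bounds

**Lemma 6.4.** *Let $\nu$ have a unique optimal arm $b$ and minimum gap $\Delta$. Let the laws $q^1,\dots,q^u$ satisfy $\sum_v\mathrm{KL}_j(\nu,q^v)\le\kappa\Delta_j(\nu)$ for every arm $j$. If $\mathbb P_\nu(R(t)\le y)\ge1/2$ and $y\le\Delta t/2$, then for some $v$,*
$$\mathbb P_{q^v}\big(T_b(t)\ge t/2\big)\ge\tfrac14e^{-2\kappa(y+1)/u}.$$

*Proof.* Stop at time $t$, or earlier when $\sum_s\Delta_{I_s}(\nu)$ first exceeds $y$. By the chain rule, the divergences between the stopped histories under $\nu$ and $q^v$ sum to at most $\kappa(y+1)$. One of them is at most $\kappa(y+1)/u$.

Let $F$ be the event that the sum never exceeds $y$. It is determined by the stopped history, and it implies $T_b(t)\ge t/2$. Data processing gives
$$\tfrac12\log\big(1/\mathbb P_{q^v}(F)\big)-\log2\le\kappa(y+1)/u.\qquad∎$$

**Necessity in Theorem 5.1(a).** Suppose that $b$ hides $a$. Choose product Bernoulli instances $\nu$ and $q$, with optimal arms $b$ and $a$ respectively, that differ only in one coordinate of $\{a,b\}\setminus N^{\rm out}(b)$. They satisfy the divergence condition of Lemma 6.4 with $u=1$ and some finite $\kappa$.

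Let $t=\lceil\beta h_a(T)\rceil$, with $\beta$ so large that $\Delta_b(q)t/2>Q_q(T)$ for large $T$. Then $t\le T$ for large $T$, and $y=Q_\nu(t)=O(h_b(t))=o(t)$. Since $R$ is nondecreasing, Lemma 6.4 gives
$$\frac1T\ge\mathbb P_q\big(R(T)>Q_q(T)\big)\ge\mathbb P_q\big(T_b(t)\ge t/2\big)\ge\tfrac14e^{-2\kappa(y+1)}.$$
Thus $\log T=O(h_b(t))$, which is $O(h_b(h_a(T)))$ by slow variation. ∎

**The converse in Theorem 5.1(b).** Write $a=i^*(\nu)$ and fix $q\in\mathrm{Alt}(\nu)$. There is $\beta$ with $Q_q(S)\le\beta h(S)$ for large $S$. Given $T$, let $S$ be the largest integer with $\beta h(S)<\Delta_a(q)T/2$. For large $T$, we have $S\ge T$ and
$$\log(S+1)=h(h(S+1))\ge h\big(\Delta_a(q)T/(2\beta)\big)=(1-o(1))h(T).$$
The guarantee at the distant horizon $S$ therefore constrains the learner at time $T$:
$$\mathbb P_q\big(T_a(T)\ge T/2\big)\le\mathbb P_q\big(R(S)>Q_q(S)\big)\le1/S\le e^{-(1-o(1))h(T)}.\tag{5}$$

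Every point of the compact set $\{c\ge0:\sum_{j\ne a}c_j\Delta_j\le C(\nu)-\varepsilon\}$ violates a constraint of (1). By compactness, there are $\xi>0$ and a finite set $\mathcal Q\subseteq\mathrm{Alt}(\nu)$ such that each such point has $\sum_jc_j\mathrm{KL}_j(\nu,q)\le1-2\xi$ for some $q\in\mathcal Q$.

Let $F=\{R(T)\le(C(\nu)-\varepsilon)h(T)\}$, with gaps computed under $\nu$. On $F$, the vector $(T_j(T)/h(T))_{j\ne a}$ lies in that compact set, and $T_a(T)\ge T/2$ for large $T$.

Let $Z_q$ be the log-likelihood ratio of $\nu$ against $q$ at time $T$. Pulls of $a$ contribute nothing to it. By the strong law, the first $s$ pulls of $j\ne a$ contribute $s\,\mathrm{KL}_j(\nu,q)+o(h(T))$, uniformly over $s\le C(\nu)h(T)/\Delta$. So, outside an event of probability $o(1)$, $F$ implies $Z_q\le(1-\xi)h(T)$ for some $q\in\mathcal Q$. A change of measure and (5) give
$$\mathbb P_\nu(F)\le o(1)+\sum_{q\in\mathcal Q}e^{(1-\xi)h(T)}\,\mathbb P_q\big(T_a(T)\ge T/2\big)\to0.\qquad∎$$

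**Proof of Theorem 5.5(b).** Let $\nu$ be product Bernoulli with mean $1/2$ at $b$, mean $1/2-\Delta$ at each $i_v$, and mean $0$ elsewhere. Let $q^v$ raise the mean of $i_v$ to $1/2+\Delta$. One observation of $i_v$ has divergence
$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2.$$
Each arm sees at most one $i_v$, and an arm that sees one has gap $1/2$. We may therefore take $\kappa=18\Delta^2$ in Lemma 6.4.

Under $\nu$, the sum $\sum_{s\le t}(r_s(b)-r_s(I_s))$ is at most $Reg(t)$. It equals $R(t)$ plus a martingale of variance at most $t$. Chebyshev's inequality and the hypothesis give $\mathbb P_\nu(R(t)\le y)\ge1/2$ for $y=3\rho t^{2/3}$.

Take $t=\lfloor(uL/(450\rho\Delta^2))^{3/2}\rfloor$. The assumption on $L$ ensures $t^{1/3}\ge6\rho/\Delta$, so $y\le\Delta t/2$. Also $2\kappa(y+1)/u\le72\Delta^2y/u\le0.48L$. By Lemma 6.4, some $q^v$ has $R(t)\ge\Delta t/2$ with probability at least $\frac14e^{-0.48L}>\delta$. Since $R$ is nondecreasing, the result follows. ∎

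### 6.4 Technical Lemmas

**Lemma 6.5.** *Let $Y_t$ be adapted, with conditional means $y_t$, $|Y_t|\le M$, and conditional second moments at most $2M$. For $0<\alpha\le1$, $z>0$ and either sign,*
$$\mathbb P\Big(\exists s:\ \pm\sum_{t\le s}(Y_t-y_t)\ge\alpha s+z\Big)\le e^{-\alpha z/(2M)}.$$
*If $Y_t\in\{0,1\}$, then also $\mathbb P(\exists s:\sum_{t\le s}(Y_t-2y_t)\ge z)\le e^{-z}$.*

*Proof.* Put $\lambda=\alpha/(2M)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ bounds the conditional mean of $e^{\pm\lambda Y_t}$ by $e^{\lambda(\pm y_t+\alpha)}$. For indicators, the conditional mean of $e^{Y_t}$ is at most $e^{2y_t}$. Apply Ville's inequality to the resulting supermartingales. ∎

**Lemma 6.6.** *The function $\log^{[x]}$ is a rate for $0<x<1$, and it is $o(\log t)$ for $x>1$.*

*Proof.* We have $A'=1$ on $[0,1]$ and $A'(t)=A'(\log t)/t$ for $t>1$. So $A'$ is positive, continuous and nonincreasing, and it tends to zero. Let $h=\log^{[x]}$ with $x>0$. Then
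$$h'(t)=A'(t)/A'(h(t))\le1,\qquad t-h(t)\ge x/A'(h(t))\to\infty.$$

For large $t$, $\log h(t)=h(\log t)$. Hence $h(t)/t=e^{h(\log t)-\log t}\to0$. Differentiating gives $th'(t)/h(t)=h'(\log t)$. This first yields $h'(t)\le h(t)/t\to0$, and then $th'(t)/h(t)\to0$, so $h$ is slowly varying.

If $x<1$, then $\log t=\log^{[1-x]}(h(t))=o(h(t))$. Therefore $\log h(t)/\log\log t=h(\log t)/\log\log t\to\infty$, and $h$ outgrows every power of $\log t$. If $x>1$, then $h(t)=\log^{[x-1]}(\log t)=o(\log t)$. ∎

## 7 Conclusion

When the horizon is unknown and the bound must hold with probability $1-1/T$, the Graves–Lai law keeps its constant, but the logarithm is replaced by its functional square root. The feedback graph determines which arms can trade rates with one another. All these rates are compatible with high-probability $\tilde O(T^{2/3})$ regret against adaptive adversaries, which answers the question of Kong et al. (2022). It remains open to find the sharp lower-order terms and a computationally efficient algorithm with the same leading constant.
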